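# On the Convergence of the Pivoted Cholesky Decomposition: A Short Geometric Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harbrecht, Peters and Schneider proved that the pivoted Cholesky decomposition of a symmetric positive semi-definite $n\times n$ matrix reaches a trace error $O(\varepsilon)$ with rank $O(\log(n/\varepsilon))$, provided that the eigenvalues satisfy $4^k\lambda_k\lesssim\exp(-bk)$ for some $b>0$. We derive this theorem, with its full exponential rate, from one observation about a single elimination step: it lowers the dimension of an approximating subspace by one and at most doubles the distance to it. The proof needs only the spectral theorem, Pythagoras' theorem and the triangle inequality.

## 1. Introduction

Large, dense, positive semi-definite matrices arise whenever a covariance function or a similar kernel is discretized. The pivoted Cholesky decomposition compresses such a matrix $A\in\mathbb R^{n\times n}$ by repeatedly eliminating the row and column of the largest remaining diagonal entry. After $m$ steps it has produced an approximation $A_m$ of rank at most $m$, having read only the diagonal and $m$ columns of $A$.

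Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $A$. The main theorem of Harbrecht, Peters and Schneider [8, Thm. 3.2] assumes that $4^k\lambda_k\lesssim\exp(-bk)$ for some $b>0$, uniformly in $n$. It concludes that a rank $m\sim|\log(\varepsilon/n)|$ gives a trace error $\lesssim\varepsilon$. Their proof establishes the more precise estimate

$$
\operatorname{trace}(A-A_m)\le 4^m(n-m)\lambda_m\lesssim n\exp(-bm). \tag{1.1}
$$

We are aware of two routes to this theorem. Both study the submatrix formed by all the pivots.

The first route, taken in [8], bounds the inverse of the triangular factor of this submatrix (see [9]) and returns to $A$ by the Courant–Fischer theorem. Related estimates for triangular matrices underlie the bounds for pivoted QR [6], reduced bases [1] and cross approximation [3].

The second route writes the product of the pivots as a determinant. It was used by DeVore, Petrova and Wojtaszczyk [4], and its form due to Gilles [5] is the simplest earlier proof that we know. Through eigenvalue interlacing, it bounds the last pivot by a geometric mean of eigenvalues. This gives the logarithmic rank and also covers slower decay, but it does not give (1.1).

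The present paper proves the theorem and (1.1) by looking at one step at a time. This has three advantages.

1. The pivot submatrix never appears. There is no triangular factor, inverse or determinant to handle.
2. The eigenvalues enter only before the first step. No interlacing or min-max theorem is needed, and pivots of different steps are never compared.
3. The factor $4^m$ has a visible cause. Each step uses the triangle inequality once, and diagonal entries are squared lengths.

We offer a new proof of a known result, and the idea has relatives in other settings. Tilting a well-fitting subspace until it contains a chosen line, projecting along that line and recursing is a known device in geometric shape fitting; see Har-Peled and Varadarajan [7] and Shyamalkumar and Varadarajan [11]. Lemma 3.1 is a form of this device with exactly the constant that (1.1) requires. For randomly chosen pivots, Chen, Epperly, Tropp and Webber proved an error doubling bound in expectation [2, Lem. 5.5].

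Section 2 describes a Cholesky step as a projection. Section 3 contains the doubling lemma and the convergence theorem (Thm. 3.2). Section 4, which is not needed for the proof, applies the lemma to reduced bases and compares the three routes.

We write $X\lesssim Y$ if $X\le cY$ with $c$ independent of $n$, $\varepsilon$ and the running index, and $X\sim Y$ if also $Y\lesssim X$. The norm $\|\cdot\|$ is Euclidean, and $e_i$ denotes the $i$-th unit vector.

## 2. Cholesky decomposition for Gram matrices

Let $E$ be a symmetric matrix with a diagonal entry $E_{p,p}>0$. The Cholesky step with pivot $p$ replaces $E$ by the remainder

$$
E-\ell\ell^T,\qquad \ell:=Ee_p/\sqrt{E_{p,p}}. \tag{2.1}
$$

It is classical that this is a Gram–Schmidt step on any vectors whose Gram matrix is $E$. We include the verification.

**Lemma 2.1.** *Let $E=F^TF$, let $g\neq0$ be the $p$-th column of $F$, and let $P:=I-gg^T/\|g\|^2$ be the orthogonal projection onto $g^\perp$. Then $E-\ell\ell^T=(PF)^T(PF)$.*

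*Proof.* We have $\ell=F^Tg/\|g\|$. Hence $E-\ell\ell^T=F^TPF$, and $P=P^TP$. $\square$

Starting from $F=A^{1/2}$, we may therefore follow the columns of $F$ instead of the remainders. Every remainder is positive semi-definite, and its diagonal entries are the squared lengths of the current columns. Since $Pg=0$, each step turns at least one more column into zero.

## 3. Low-rank approximation

The method of [8] pivots on a largest diagonal entry, that is, on a *longest column* of $F$. Ties may be broken arbitrarily. Without the details of its efficient implementation, it reads as follows.

> **Algorithm 1: Pivoted Cholesky decomposition**
>
> **Data:** a symmetric positive semi-definite matrix $A\in\mathbb R^{n\times n}$ and a number of steps $m$
>
> **Result:** an approximation $A_m$ of rank at most $m$
>
> 1. Set $E:=A$.
> 2. Repeat $m$ times, stopping if $E=0$: choose $p$ with $E_{p,p}$ maximal and replace $E$ by the remainder (2.1).
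> 3. Return $A_m:=A-E$, the sum of the subtracted terms $\ell\ell^T$.

If all columns lie in a subspace of dimension $m$, each step removes one dimension, and nothing is left after $m$ steps. The next lemma says what happens if they only lie near such a subspace.

**Lemma 3.1.** *Let $f_1,\dots,f_n$ lie within distance $\delta$ of a subspace $V$ of dimension $k\ge1$. Let $g\ne0$ be a longest of these vectors, and let $P$ be the orthogonal projection onto $g^\perp$. Then $Pf_1,\dots,Pf_n$ lie within distance $2\delta$ of a subspace of dimension $k-1$.*

*Proof.* Choose a unit vector $u\in V$ such that the orthogonal projection of $g$ onto $V$ is a multiple of $u$. Then $W:=V\cap u^\perp$ has dimension $k-1$ and is orthogonal to $g$. Split $f_i$ orthogonally as

$$
f_i=w+tu+r,\qquad w\in W,\quad r\perp V,
$$

so that $\|r\|\le\delta$ and $|t|\le\|f_i\|\le\|g\|$. By Pythagoras' theorem,

$$
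\|tPu\|^2\le\|g\|^2\|Pu\|^2=\|g\|^2-(g^Tu)^2=\operatorname{dist}(g,V)^2\le\delta^2 .
$$

Since $Pw=w$, we obtain $\|Pf_i-w\|\le\|tPu\|+\|Pr\|\le2\delta$. $\square$

Applying the lemma $m$ times gives the convergence theorem.

**Theorem 3.2.** *Let $A\in\mathbb R^{n\times n}$ be symmetric and positive semi-definite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Then $A_m=A$ for $m\ge n$, and*

$$
0\le\operatorname{trace}(A-A_m)\le4^m(n-m)\lambda_{m+1}\qquad\text{for }0\le m<n. \tag{3.1}
$$

*In particular, suppose that $4^k\lambda_k\le C\exp(-bk)$ for $k=1,\dots,n$, with constants $b,C>0$. Then $\operatorname{trace}(A-A_m)\le Cn\exp(-bm)$ for all $m$. For $0<\varepsilon\le1/2$, the choice*

$$
m=\big\lceil b^{-1}\log(n/\varepsilon)\big\rceil\sim|\log(\varepsilon/n)|
$$

*gives $\operatorname{trace}(A-A_m)\le C\varepsilon$.*

*Proof.* Each step annihilates a further column of $F$, so $A_m=A$ if $m\ge n$. Now let $m<n$. We may assume that all $m$ steps are carried out, since otherwise $A_m=A$.

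Let $v_1,\dots,v_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$, and put $V:=\operatorname{span}\{v_1,\dots,v_m\}$. The columns of $F=A^{1/2}$ satisfy

$$
\operatorname{dist}(A^{1/2}e_i,V)^2=\sum_{k>m}\lambda_k\,(v_k^Te_i)^2\le\lambda_{m+1}.
$$

By Lemmas 2.1 and 3.1, the columns after $m$ steps lie within $2^m\sqrt{\lambda_{m+1}}$ of a subspace of dimension zero, that is, of the origin. Their squared lengths are the diagonal entries of $A-A_m$, and at least $m$ of them vanish. This proves (3.1). The remaining claims follow by inserting $4^m\lambda_{m+1}\le C\exp(-bm)$. $\square$

**Remark 3.3.** As $\lambda_{m+1}\le\lambda_m$, Theorem 3.2 contains both [8, Thm. 3.2] and the estimate (1.1). The entries of $A-A_m$ are inner products of the final columns, so the proof also bounds each of them in modulus by $4^m\lambda_{m+1}$. This is the entrywise estimate of Cortinovis, Kressner and Massei [3, Cor. 8].

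## 4. Application and comparison

### 4.1. Reduced bases

Let $K$ be a nonempty compact subset of a real Hilbert space. The greedy algorithm starts with $U_0=\{0\}$ and forms the space $U_{k+1}$ by adjoining to $U_k$ an element of $K$ farthest from it. Its error and the Kolmogorov width of $K$ are

$$
\sigma_m:=\max_{f\in K}\operatorname{dist}(f,U_m),\qquad d_m:=\inf_{\dim V\le m}\ \max_{f\in K}\operatorname{dist}(f,V).
$$

Binev et al. proved that $\sigma_m\le(2/\sqrt3)\,2^md_m$ [1, Thm. 4.4] and showed that the growth $2^m$ cannot be avoided. Lemma 3.1 gives this estimate without the prefactor.

**Corollary 4.1.** *The greedy algorithm satisfies $\sigma_m\le2^md_m$ for all $m\ge0$. No smaller constant is valid for all $K$ and all ways of breaking ties.*

*Proof.* Consider the projections of the elements of $K$ onto $U_k^\perp$. A greedy step projects them along a longest one, unless all are already zero. The proof of Lemma 3.1 applies unchanged to this family. If $K$ lies within $\delta$ of a subspace of dimension $k\le m$, we therefore get $\sigma_m\le\sigma_k\le2^k\delta\le2^m\delta$. Taking the infimum proves the estimate.

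For sharpness we use Kahan's example [10]. Let $c,s>0$ with $c^2+s^2=1$, let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and let $K$ consist of

$$
f_j:=s^je_j-c\sum_{i<j}s^ie_i,\qquad j=0,\dots,m.
$$

For $j\ge k$, the squared distance of $f_j$ from $\operatorname{span}\{f_0,\dots,f_{k-1}\}$ is $s^{2j}+c^2\sum_{i=k}^{j-1}s^{2i}=s^{2k}$. Hence the algorithm may select $f_0,f_1,\dots$ in this order, and then $\sigma_m=s^m$.

The vector $y:=\sum_{i=0}^m(2/s)^ie_i$ satisfies $\|y\|\ge(2/s)^m$ and $f_j^Ty=c+(1-c)2^j$. Choosing $V=y^\perp$ yields

$$
2^md_m\le\big(c+(1-c)2^m\big)\,\sigma_m .
$$

The factor on the right tends to $1$ as $c\to1$. $\square$

Thus, in the worst case, iterating the one-step lemma loses nothing in comparison with the widths.

### 4.2. Comparison of the proofs

All three proofs use that the remainders are positive semi-definite. The table lists what else they need and what they deliver.

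| | Triangular route [8] | Determinant route [5] | Sections 2 and 3 |
|---|---|---|---|
| Central step | bound on the inverse of a triangular matrix | pivot-product identity and geometric mean | Lemma 3.1 |
| Factorization of the pivot submatrix | needed | needed | not needed |
| Monotonicity of the pivots | needed | needed | not needed |
| Interlacing or min-max theorem | needed | needed | not needed |
| Error $\le4^m(n-m)\lambda_m$ for every spectrum | obtained | not obtained | obtained |
| Error $\lesssim n\exp(-bm)$ under the hypothesis of Thm. 3.2 | all $b>0$ | $b\le\log4$ | all $b>0$ |

To see the restriction in the last row, apply [5, Thm. 2.4] to $A^{1/2}$. It bounds the diagonal of $A-A_m$ by $(\lambda_1\cdots\lambda_{m+1})^{1/(m+1)}$. For $\lambda_k=(4e^b)^{-k}$ this equals $(2e^{b/2})^{-(m+2)}$, which decays more slowly than $e^{-bm}$ as soon as $b>\log4$.

Conversely, the determinant bound has the better rate for $b<\log4$. It also applies to slowly decaying spectra outside the hypothesis of Theorem 3.2, for which we claim no convergence rate.
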